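# One bandit per state: local regret and the compositional roots of the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The IMED-RL algorithm of Pesquerel and Maillard learns an ergodic Markov decision process (MDP) by solving one bandit problem in each state. Each of these bandits has logarithmic regret in its own number of rounds. We ask how small these *local regrets* can simultaneously be when the MDP is only communicating.

The level of a state is the number of sub-optimal actions needed to reach it. Under a generic uniqueness assumption, we prove a composition law. Local regrets $f_0,\dots,f_d$ at levels $0,\dots,d$, with a polynomially sublinear overall regret $f_0$, are attainable if and only if $f_d\circ\cdots\circ f_0$ grows at least logarithmically. The lower bound holds for all algorithms. Hence logarithmic overall regret forces linear local regret. On MDPs with $S$ states, the best rate common to all states is an $S$-th compositional root of the logarithm.

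A small change to the IMED-RL index attains this rate up to an arbitrarily slowly growing factor. The original index has almost linear expected regret on RiverSwim.

**Keywords:** average reward, communicating MDP, index policy, local regret, fractional iteration

## 1. Introduction

A learner acts, without resets, in an unknown finite MDP $\mathbf M=(\mathcal S,\mathcal A,\mathbf p,\mathbf r)$ with $S$ states and at most $A$ actions per state. At time $t=0,1,\dots$ it plays a pair $x_t=(s_t,a_t)$. A reward $r_t\sim\mathbf r(x_t)$ of mean $\mathbf m(x_t)$ and a state $s_{t+1}\sim\mathbf p(x_t)$ are then drawn independently. We write $N_x(t)$ and $N_s(t)$ for the numbers of plays of $x$ and of visits to $s$ before time $t$.

**Assumption 1 (Bounded rewards).** Rewards lie in $[0,1]$ and their means are less than $1$.

**Gain and bias.** An MDP is *communicating* if any state can be reached from any other by a suitable choice of actions. Its optimal gain $g$ then satisfies, for some bias $b:\mathcal S\to\mathbb R$, the optimal Poisson equation (Puterman, 1994)
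$$g+b(s)=\max_{a\in\mathcal A_s}\{\mathbf m(s,a)+\mathbf p(s,a)b\}.\tag{1}$$

**Assumption 2 (Communicating, non-degenerate MDP).** $\mathbf M$ is communicating. For some solution of (1), the maximum is attained at a single action $\star(s)$ in every state, and the policy $\star$ has a single recurrent class $Z$.

Non-degeneracy is a generic condition, also used by Boone and Gaujal (2025). Both assumptions are in force throughout. They make $b$ unique up to a constant (Lemma 10). The gaps $\Delta_{s,a}=g+b(s)-\mathbf m(s,a)-\mathbf p(s,a)b$ are thus well defined, and they are positive for $a\ne\star(s)$. By telescoping, the regret satisfies
$$\mathcal R(\mathbf M,T):=Tg-\mathbb E\sum_{t<T}r_t=\sum_x\Delta_x\,\mathbb E N_x(T)+O(1).\tag{2}$$

Pesquerel and Maillard (2022) view each state as a bandit whose arms have the gaps $\Delta_{s,a}$. Their index only involves the counts of the current state, so each bandit runs on its own clock. We measure its regret on that clock.

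**Definition 1 (Local regret).** Let $N_{s,a}[n]$ be the number of plays of $a$ during the first $n$ visits to $s$, or during all visits if there are fewer. The local regret at $s$ is
$$\mathcal L_s(n)=\sum_{a\in\mathcal A_s}\Delta_{s,a}\,\mathbb E N_{s,a}[n].$$

If states describe the condition of a patient or a machine, $\mathcal L_s(n)$ says how well the first $n$ cases of type $s$ are treated, however rare that type is. By (2), $\mathcal R(\mathbf M,T)\le\sum_s\mathcal L_s(T)+O(1)$.

In an ergodic MDP all clocks run at comparable speeds, and logarithmic regret gives logarithmic local regrets. Our question is what happens when the clocks separate: *how well can all the bandits of an MDP be played at once?*

**Related work.** The optimal regret in ergodic MDPs was found by Burnetas and Katehakis (1997). IMED-RL attains it with the index of Honda and Takemura (2015). Its authors also report good results on communicating MDPs, and an unsuccessful search for an instance on which it fails. For communicating MDPs, Saber et al. (2023) treat known dynamics, and Boone and Maillard (2025) and Boone (2025) determine the optimal coefficient of $\log T$. These results concern the overall regret. We show that algorithms with logarithmic overall regret have linear local regret on some instances.

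The closest idea comes from tree search. Coquelin and Munos (2007), with corrections by Orseau and Munos (2024), showed that nested logarithmic exploration can delay UCT by a tower of exponentials. Shah et al. (2020) obtain guarantees with polynomial bonuses. The same nesting drives our results. Here it is shown to constrain every algorithm, and we locate the exact threshold between the logarithmic and polynomial regimes.

Al Marjani et al. (2021) relate the necessary rate of forced exploration to the length of a chain. Baek and Farias (2021) show that regret-optimal bandit policies share the cost of exploration unevenly between groups.

**Outline and contribution.** Section 2 gives a problem-dependent lower bound, and Section 3 describes two algorithms. Section 4 states the composition law (Theorem 6) and the guarantee for the modified index (Theorem 8). Section 5 shows that the original IMED-RL is not consistent on communicating MDPs. All proofs are in the appendices. The constants $c,C>0$ may depend on the MDP and the algorithm, but not on $t$, $T$ or $n$.

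## 2. Local regret lower bound

An *edge* is a triple $(s,a,s')$ with $\mathbf p(s'|s,a)>0$. Let $p_{\min}$ be the least probability of an edge. For a deterministic stationary policy $\pi$, let $d_\pi(z,s)$ be the least number of deviations from $\pi$ along a path of edges from $z$ to $s$. This minimum is attained by a path with at most $S-1$ edges.

**Definition 2 (Level, height, depth).** The *level* of $s$ is $\ell(s)=d_\star(z,s)$, for any $z\in Z$. The *height* of $\mathbf M$ is $\max_s\ell(s)$. Its *depth* is $\max_{\pi,z,s}d_\pi(z,s)$.

Thus height $\le$ depth $\le S-1$, and the ergodic MDPs are those of depth $0$. Playing $\star$ never raises the level, and any other action raises it by at most one.

**Definition 3 (Rates and profiles).** A *rate* is a nondecreasing unbounded function $f:[0,\infty)\to[0,\infty)$ with $f(y)=o(y)$ and $f(2y)=O(f(y))$. An algorithm has *profile* $(f_0,\dots,f_d)$ on an MDP of height at most $d$ if the $f_j$ are rates and
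$$\mathcal R(\mathbf M,T)=O(f_0(T)),\qquad \mathcal L_s(n)=O(f_{\ell(s)}(n))\quad\text{for all }s.$$
We set $F_{-1}(y)=y$ and $F_j=f_j\circ\cdots\circ f_0$.

Compositions of rates are rates. We write $f^{\circ k}$ for the $k$-th iterate. Used as a rate, $\log$ means $\max(\log,0)$.

**Lower bound.** Let $x$ be a sub-optimal pair. An *alternative at $x$* is an MDP $\mathbf M'$ that differs from $\mathbf M$ only at $x$, has optimal gain $g'>g$, and satisfies $\mathrm{KL}(\mathbf r(x)\otimes\mathbf p(x),\mathbf r'(x)\otimes\mathbf p'(x))<\infty$.

**Theorem 4 (Local regret lower bound).** *Let $\mathbf M'$ be an alternative at $x=(s,a)$, and let $j=\ell(s)$. Consider any algorithm with $\mathcal R(\mathbf M',T)=O(T^\alpha)$ for some $\alpha<1$.*

1. *If it has profile $(f_0,\dots,f_d)$ on $\mathbf M$, then $\mathcal L_s(\lceil CF_{j-1}(T)\rceil)\ge c\log T$ for all large $T$. In particular, $\log T=O(F_j(T))$.*
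2. *If $j\ge1$ and $\mathcal R(\mathbf M,T)=O(\log T)$, then $\mathcal L_s(n)\ge cn$ for all large $n$.*

**RiverSwim.** Alternatives exist at every level, as the chain of Strehl and Littman (2008) shows. Its states are $0,\dots,d$, with $d\ge1$, and it has two actions.

- Action $\mathsf L$ moves from $s$ to $\max(s-1,0)$.
- Action $\mathsf R$ has a transition law with support $\{s-1,s,s+1\}\cap\mathcal S$.
- The reward at $(0,\mathsf L)$ has mean $\rho\in(0,1)$. The reward at $(d,\mathsf R)$ is Bernoulli with mean $\theta<1$. All other rewards are $0$.

Call this MDP $\mathbf W_\theta$. Its depth is $d$.

In $\mathbf W_0$, equation (1) is solved by $g=\rho$ and $b(s)=-\rho s$. The action $\mathsf L$ is the unique maximizer everywhere, so $\ell(s)=s$.

Let $\mu$ be the stationary law of the policy that always plays $\mathsf R$, and fix parameters with $\theta\mu(d)>\rho$. This policy has gain $\theta\mu(d)$. Its bias is strictly increasing, because it collects no reward on the way from $s$ to $s+1$. Hence $\mathsf R$ is strictly better than $\mathsf L$ at every $s\ge1$, and $\Delta_{0,\mathsf L}=\theta\mu(d)-\rho>0$. So $\mathbf W_\theta$ is non-degenerate. It is an alternative to $\mathbf W_0$ at $(d,\mathsf R)$, with divergence $-\log(1-\theta)$.

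## 3. The Excursion and $f$-IMED-RL algorithms

Theorem 4 rests on the fact that $x$ must be played about $\log T$ times by time $T$. To make these plays a small share of the visits to $s$, the learner has to visit $s$ more often. It pays for those visits at the lower levels. Our first algorithm schedules the visits explicitly. The second obtains them from an index.

**Schedule.** Fix rates $f_0,\dots,f_d$. For $1\le j\le d$, build a set $I_j$ of positive integers recursively: $k\in I_j$ if and only if $|I_j\cap[1,k-1]|<F_{j-1}(k)$. Let $J_k$ be the largest $j$ with $k\in I_j$, or $0$ if there is none.

**Test.** In round $k$, consider all models $(\mathbf m',\mathbf p')$ whose coordinates at each pair $x$ lie within
$$\sqrt{2\log(2kN_x)/N_x}$$
of the empirical mean reward and transition frequencies, where $N_x$ is the current count. The test *passes* if every pair has been played and all these models satisfy Assumption 2 with the same optimal policy $\hat\pi$. In that case, $\hat Z$ denotes the recurrent class of $\hat\pi$ under the empirical frequencies.

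A *sweep* plays uniformly random actions until every pair has been played once more.

> **Algorithm 1 (Excursion).** In round $k=1,2,\dots$:
>
> 1. Perform sweeps until the test passes. Fix $\hat\pi$ and $\hat Z$.
> 2. Follow $\hat\pi$ until the state is in $\hat Z$. If this has not happened after $S$ steps, end the round.
> 3. Draw uniformly a subset of $\{1,\dots,S\}$ of size at most $J_k$. Play $S$ more steps, using a uniformly random action at the selected steps and $\hat\pi$ at the others.

The alternation between exploring and exploiting is in the tradition of Kearns and Singh (2002). The schedule in step 3 controls the local regrets, and it needs no estimate of the levels.

**Empirical quantities.** The second algorithm uses the objects of IMED-RL. Let $\hat{\mathbf r}_t(x)$ be the empirical reward law, taken to be any fixed law on $[0,1]$ if $x$ is unplayed. Let $\hat{\mathbf m}_t(x)$ be its mean. Transitions are smoothed:
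$$\hat{\mathbf p}_t(s'|x)=\frac{N_{x,s'}(t)+1/S}{N_x(t)+1},$$
where $N_{x,s'}$ counts transitions from $x$ to $s'$.

The *skeleton* keeps at $s$ the actions with $N_{s,a}(t)\ge\log^2\max_{a'}N_{s,a'}(t)$, and all actions if $s$ is unvisited. Let $\hat b_t$ solve (1) for the empirical MDP restricted to the skeleton. Put
$$Q_x(t)=\hat{\mathbf m}_t(x)+\hat{\mathbf p}_t(x)\hat b_t,\qquad\hat\gamma_s(t)=\max_{a\in\mathcal A_s}Q_{s,a}(t).$$
An action attaining this maximum is a *leader*, and has $K_{s,a}(t)=0$. For any other pair $x=(s,a)$,
$$K_x(t)=\inf\big\{\mathrm{KL}(\hat{\mathbf r}_t(x)\otimes\hat{\mathbf p}_t(x),\nu\otimes q):\ \mathbb E_\nu[R]+q\hat b_t>\hat\gamma_s(t)\big\},$$
where $\nu$ ranges over laws on $[0,1]$ and $q$ over laws on $\mathcal S$. Let $\underline K_x$ be the same infimum for the true laws, the bias $b$ and the threshold $g+b(s)$.

**Definition 5 ($f$-IMED-RL index).** For a rate $f$ and a cap $\kappa\in(0,\infty]$,
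$$H_x(t)=N_x(t)\min\{K_x(t),\kappa\}+f(N_x(t)),$$
with $H_x(t)=-\infty$ if $x$ is unplayed.

> **Algorithm 2 ($f$-IMED-RL).** At time $t$, play $a_t\in\arg\min_aH_{s_t,a}(t)$.

IMED-RL is the case $f=\log$, $\kappa=\infty$.

## 4. Regret of the two algorithms

**Theorem 6 (Composition law).** *Let $d\ge1$, and let $f_0,\dots,f_d$ be rates with $f_0(y)=O(y^\alpha)$ for some $\alpha<1$. There is an algorithm with profile $(f_0,\dots,f_d)$ on every MDP of height at most $d$ if and only if*
$$\log T=O\big(f_d\circ\cdots\circ f_1\circ f_0(T)\big).\tag{3}$$
*When (3) holds, Excursion has this profile. When it fails, no algorithm has this profile on both $\mathbf W_0$ and $\mathbf W_\theta$.*

At height one, for example, overall regret $(\log T)^p$ with $p>1$ allows local regret $n^{1/p}$ at the transient states, and no better rate. Logarithmic local regret at those states requires a polynomial $f_0$. At height $d$, the price of local regret $\sqrt n$ at all transient states is $f_0(T)=(\log T)^{2^d}$.

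To treat all states alike, we need roots of the logarithm. Define the generalized logarithm of Clenshaw and Olver (1984) by $\Psi(y)=y$ on $[0,1]$ and $\Psi(y)=1+\Psi(\log y)$ for $y\ge1$. The classical construction of fractional iterates gives
$$\lambda_k=\Psi^{-1}\big(\max\{\Psi-1/k,\,0\}\big),\qquad \lambda_k^{\circ k}=\log .$$
For $k\ge2$, $\lambda_k$ is a rate that grows faster than every power of $\log y$ and more slowly than every power of $y$ (Lemma 13). The function $\lambda_2$ is the inverse of a half-exponential, and $\lambda_2(10^6)\approx137$.

**Corollary 7 (Optimal common rate).** *On MDPs of height at most $d\ge1$, local regret $O(\lambda_{d+1}(n))$ at every state is attainable, and $o(\lambda_{d+1}(n))$ at every state is not. For the class of all MDPs with $S\ge2$ states, the same holds with $\lambda_S$.*

*Proof.* For the upper bound, take $f_j=\lambda_{d+1}$ for all $j$ in Theorem 6.

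Conversely, an algorithm with local regrets $o(\lambda_{d+1})$ has this profile on $\mathbf W_0$ and $\mathbf W_\theta$, by (2). Theorem 4 then gives $\mathcal L_d(n)\ge c\log T\ge c'\lambda_{d+1}(n)$ on $\mathbf W_0$ for $n=\lceil C\lambda_{d+1}^{\circ d}(T)\rceil$. This is a contradiction. ∎

Roots of the logarithm are not unique. The same proof applies to any root that is a rate of order $O(y^\alpha)$.

An index policy comes arbitrarily close to this rate, with no test, sweep or schedule.

**Theorem 8 (Regret of $f$-IMED-RL).** *Let $\mathbf M$ have depth at most $d$, and let $\kappa<\infty$. Let $f$ be a rate with $f/\log^2\to\infty$ and $f^{\circ(d+1)}/\log\to\infty$. Then, at every state,*
$$\limsup_{n\to\infty}\frac{\mathcal L_s(n)}{f(n)}\le\sum_{a\ne\star(s)}\frac{\Delta_{s,a}}{\min\{\underline K_{s,a},\kappa\}},$$
*and hence $\mathcal R(\mathbf M,T)=O(f(T))$.*

For $d\ge1$, every rate with $f/\lambda_{d+1}\to\infty$ qualifies. Since RiverSwim has depth $d$, this is optimal among all algorithms on MDPs of depth at most $d$, up to an arbitrarily slowly growing factor. The choice $f(y)=\exp\sqrt{\log y}$ qualifies for every $d$. A single index therefore has regret $T^{o(1)}$ on all non-degenerate communicating MDPs.

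**Sketch of proof.** A state of level $j+1$ can only be entered from below through a mistake at level $j$. If level $j$ receives $F_{j-1}(T)$ visits, it can afford $F_j(T)$ mistakes, and this bounds the number of visits to level $j+1$. The last level must still afford $\log T$ mistakes, which gives (3). Excursion spends exactly these budgets.

The index plays each action at least $cf(N_s)$ times. After $d$ deviations, every pair therefore has $cf^{\circ(d+1)}(t)$ samples. When this exceeds $\log t$ by a diverging factor, the probabilities of estimation error are summable.

## 5. IMED-RL on RiverSwim

Below the threshold, the index loses consistency.

**Theorem 9.** *For every rate $f$ and every $\kappa\in(0,\infty]$, $f$-IMED-RL satisfies, for large $T$,*
$$\mathcal R(\mathbf W_\theta,T)\ge c\,T\exp\big(-Cf^{\circ(d+1)}(T)\big)-C.$$
*In particular, its regret is $T^{1-o(1)}$ if $f^{\circ(d+1)}=o(\log)$. For IMED-RL, it is at least $cT/(\log^{\circ d}T)^C$.*

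With two states, the regret of IMED-RL is already at least $cT/(\log T)^C$. With six states, it is at least $cT/(\log\log\log\log\log T)^C$.

This does not conflict with the simulations of Pesquerel and Maillard (2022). The bound comes from runs in which the Bernoulli reward returns $0$ on all of its first trials. Such runs can be too rare to appear in an experiment, although their probability hardly decreases with $T$.

## 6. Conclusion

The bandits of a communicating MDP obey a composition law: their regrets, composed along the levels, must be at least logarithmic, and this condition is sufficient. With a single level, as in ergodic MDPs, the logarithm in the IMED-RL index is the right function. With several levels, it has to be replaced by a function at least as large as a compositional root.

Our characterization concerns orders of growth, and Excursion is not designed for computational efficiency. We leave open the optimal constants, the degenerate MDPs, and the behaviour of the index exactly at $f=\lambda_{d+1}$.

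## Appendix A. Technical results

We attach to each pair an independent i.i.d. sequence of samples (reward, next state). The $n$-th play of the pair reveals its $n$-th sample.

**Lemma 10 (Stability).** *The bias is unique up to a constant. If $(\mathbf m_k,\mathbf p_k)\to(\mathbf m,\mathbf p)$, then for large $k$ the $k$-th model satisfies Assumption 2 with optimal policy $\star$. Its bias converges to $b$ when both are normalized to have minimum $0$.*

*Proof.* Let $b'$ be another solution of (1), let $\pi$ be greedy for $b'$, and put $u=b'-b$. Since $u\ge\mathbf p_\star u$, the set of minimizers of $u$ is closed under $\star$, so it contains $Z$. Also $u(s)=\mathbf p(s,\pi(s))u-\Delta_{s,\pi(s)}$. Thus $\pi=\star$ on the set of maximizers, and this set is closed under $\star$. It also contains $Z$, so $u$ is constant.

For large $k$, every edge of $\mathbf M$ has probability at least $p_{\min}/2$ in the $k$-th model. That model is therefore communicating, and $\star$ has one recurrent class in it. Let $(g_k,b_k)$ solve (1) with $\min b_k=0$. Along an edge $(s,a,s')$ of $\mathbf M$, equation (1) gives $b_k(s')\le2(1+b_k(s))/p_{\min}$. So the $b_k$ are uniformly bounded.

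Every limit point solves (1) for $\mathbf M$ and thus equals $(g,b)$. The positive gaps then stay positive for large $k$. ∎

**Lemma 11 (Concentration).** *For $\delta>0$, let $G_\delta$ be the least positive integer with the following property. For every pair and every $n\ge G_\delta$, the reward distribution function, the mean reward, and the raw and smoothed transition frequencies computed from the first $n$ samples are within $\delta$ of their true values in supremum norm. Then $\mathbb P(G_\delta>y)\le Ce^{-cy}$.*

*Proof.* Smoothing changes a frequency by at most $1/(n+1)$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the property fails at a given $n$ with probability at most $Ce^{-cn}$. Sum over $n$. ∎

**Lemma 12 (Empirical cost).** *Let $B=1+\max\hat b_t-\min\hat b_t$ and $x=(s,a)$.*

1. *$K_x(t)\ge2(\hat\gamma_s(t)-Q_x(t))^2/B^2$.*
2. *If a leader at $s$ has empirical mean reward at most $1-\eta$, with $\eta>0$, then $K_x(t)\le2\log(2B/\eta)$.*
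3. *For each $\varepsilon>0$ there is $\delta>0$ with the following property. If the skeleton contains all pairs and all counts are at least $G_\delta$, then $K_x(t)\ge\underline K_x/(1+\varepsilon)$ for every sub-optimal $x$.*

*Proof.* Part 1 is Pinsker's inequality, since $r+\hat b_t(s')$ ranges in an interval of length $B$.

For part 2, mix the empirical reward law with the point mass at $1$, and the empirical transition with the point mass at a maximizer of $\hat b_t$. Give each empirical law the weight $\eta/(2B)$. The resulting value is at least $1+\max\hat b_t-\eta/2>\hat\gamma_s(t)$. The divergence is at most $2\log(2B/\eta)$. The same two arguments give $0<\underline K_x<\infty$ for sub-optimal $x$.

For part 3, take empirical models converging to $\mathbf M$. By Lemma 10, their biases and thresholds converge, and $x$ is eventually not a leader. Along a subsequence realizing $\liminf K_x$, near-minimizers converge weakly to some $(\nu,q)$ with $\mathbb E_\nu[R]+qb\ge g+b(s)$. By lower semicontinuity of KL,
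$$\mathrm{KL}(\mathbf r(x)\otimes\mathbf p(x),\nu\otimes q)\le\liminf K_x .$$
Mix $\nu$ and $q$ with the point masses at $1$ and at a maximizer of $b$, giving these masses the weight $\zeta$. The constraint becomes strict because $g<1$. The divergence increases by at most $-2\log(1-\zeta)$. Letting $\zeta\to0$ gives $\underline K_x\le\liminf K_x$, which implies the claim. ∎

**Lemma 13 (Roots).** *For $k\ge2$, $\lambda_k$ is a rate. For all $p,\varepsilon>0$, eventually $(\log y)^p\le\lambda_k(y)\le y^\varepsilon$.*

*Proof.* The function $\Psi$ is an increasing $C^1$ bijection of $[0,\infty)$. The function $D=1/\Psi'$ equals $1$ on $[0,1]$ and satisfies $D(y)=yD(\log y)$ for $y\ge1$. So $D(y)/y$ is nondecreasing on $[1,\infty)$ and tends to infinity.

For large $y$, it follows that $\lambda_k'(y)=D(\lambda_k(y))/D(y)\le\lambda_k(y)/y$. Hence $\lambda_k(2y)\le2\lambda_k(y)$.

It also follows that $\Psi(y)-\Psi(\beta y)\to0$ for each $\beta>0$. Applying this at $\log y$ gives $\Psi(y)-\Psi(y^\beta)\to0$. Thus $\Psi(y^\varepsilon)=\Psi(y)+o(1)$ and $\Psi((\log y)^p)=\Psi(y)-1+o(1)$. Compare these with $\Psi(\lambda_k(y))=\Psi(y)-1/k$. ∎

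## Appendix B. Proof of Theorem 4

**The pair $x$ is played logarithmically often.** This step follows Lai and Robbins (1985). Primes refer to $\mathbf M'$. Put $\eta=g'-g$ and $u=b'-b$. Every pair $y=(z,a')\ne x$ satisfies $\Delta'_y=\Delta_y+\eta+u(z)-\mathbf p'(y)u$. Summing along the trajectory gives
$$\sum_{t<T}\Delta'_{x_t}\ge\eta T-C(1+N_x(T))+\sum_{t<T}\big(u(s_{t+1})-\mathbf p'(x_t)u\big).$$
Under $\mathbb P'$, the last sum is a martingale with bounded increments.

Let $\mathrm{kl}\in(0,\infty)$ be the divergence at $x$. Set
$$n_T=\Big\lfloor\frac{(1-\alpha)\log T}{3\,\mathrm{kl}}\Big\rfloor,\qquad E_T=\{N_x(T)\le n_T\}.$$
Azuma's inequality, Markov's inequality and (2) give, for large $T$,
$$\mathbb P'(E_T)\le e^{-cT}+\mathbb P'\Big(\sum_{t<T}\Delta'_{x_t}\ge\eta T/2\Big)=O(T^{\alpha-1}).$$

The event $E_T$ depends on the samples of $x$ only through the first $n_T$. Let $\Lambda$ be the log-likelihood ratio of these samples. By the law of large numbers,
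$$\mathbb P(E_T)\le\mathbb P(\Lambda>2n_T\,\mathrm{kl})+e^{2n_T\mathrm{kl}}\,\mathbb P'(E_T)\longrightarrow0.\tag{4}$$

**Visits are paid for by mistakes.** Let $V_i(t)$ count the visits before time $t$ to states of level at least $i$. Let $U_i(t)$ count the sub-optimal plays at these visits.

Let $h(z)$ be the expected total number of visits to levels at least $i+1$ under $\star$, starting from $z$. It is finite because these states are transient. It vanishes at levels at most $i$. Every pair satisfies
$$\mathbb 1\{\ell(z)\ge i+1\}\le h(z)-\mathbf p(z,a')h+\|h\|_\infty\mathbb 1\{a'\ne\star(z),\ \ell(z)\ge i\}.$$
Indeed, equality holds if $a'=\star(z)$. All terms vanish if $\ell(z)<i$. In the remaining case, use $h(z)\ge\mathbb 1\{\ell(z)\ge i+1\}$.

Summing up to a bounded stopping time $\sigma$ yields
$$\mathbb EV_{i+1}(\sigma)\le\|h\|_\infty\big(1+\mathbb EU_i(\sigma)\big).\tag{5}$$

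**Part 1.** We show by induction on $i\le j$ that $V_i(T)/F_{i-1}(T)$ is bounded in probability as $T\to\infty$. For $i=0$, we have $V_0(T)=T$.

For the inductive step, let $\sigma$ be the first $t$ at which $t=T$, $V_i(t)=m$ or $V_{i+1}(t)=n$. Before $\sigma$, states of level $i$ have at most $m$ visits each, and higher states at most $n$. The profile thus gives $\mathbb EU_i(\sigma)\le C(1+f_i(m))+o(n)$.

On the event $\{V_i(T)<m,\ V_{i+1}(T)\ge n\}$, we have $V_{i+1}(\sigma)=n$. By (5),
$$\mathbb P(V_{i+1}(T)\ge n)\le\mathbb P(V_i(T)\ge m)+\frac{C(1+f_i(m))+o(n)}{n}.$$
Take $m=\lceil C_1F_{i-1}(T)\rceil$ and $n=\lceil C_2F_i(T)\rceil$. Choosing first $C_1$ and then $C_2$ large makes the limit superior of the right-hand side arbitrarily small. This completes the induction.

Now choose $C$ so that $n=\lceil CF_{j-1}(T)\rceil$ satisfies $\mathbb P(N_s(T)\le n)\ge3/4$ for large $T$. By (4), with probability at least $1/2$ we have $N_x[n]\ge N_x(T)>n_T$. Hence $\mathcal L_s(n)\ge c\log T$. The profile also gives $\mathcal L_s(n)=O(F_j(T))$.

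**Part 2.** By (5) with $i=0$ and by (2), $\mathbb EN_s(T)\le C\log T$. Given $n$, take $T=\lfloor e^{n/(4C)}\rfloor$. Then $\mathbb P(N_s(T)\le n)\ge3/4$. As above, $\mathcal L_s(n)\ge c\log T\ge c'n$ for large $n$. ∎

## Appendix C. Proof of Theorem 6

Necessity is Theorem 4 applied to $\mathbf W_0$ and $\mathbf W_\theta$. We assume (3) and analyse Excursion. Since rates are sublinear, $\log=O(F_j)$ and $F_j=O(F_{j-1})$ for all $0\le j\le d$.

**Schedule.** By construction, $|I_j\cap[1,k]|\le F_{j-1}(k)+1$. Either all integers in $(k/2,k]$ belong to $I_j$, or one of them is rejected. Hence $|I_j\cap[1,k]|\ge\min\{k/2,F_{j-1}(k/2)\}$. It follows that
$$Y_j(k):=|\{i\le k:J_i\ge j\}|=\Theta(F_{j-1}(k))\quad(0\le j\le d),\qquad Y_{d+1}=0.$$

**Sweeps.** By Lemma 10, there is $\delta>0$ such that all models within $2\delta$ of $\mathbf M$ satisfy Assumption 2 with optimal policy $\star$. In the first $k$ rounds, the test therefore passes whenever all counts exceed $\max\{G_\delta,C\log 2k\}$.

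Each sweep raises every count. By Lemma 11, these rounds contain $O(\log k)$ sweeps in expectation. The uniform policy is irreducible, so each sweep has bounded expected length given the past. Sweeps thus take $O(\log k)$ steps in expectation.

**Sound rounds.** Call a round *sound* if the true model belongs to the confidence set when the test passes. By Hoeffding's inequality and a union bound over counts, round $k$ is unsound with probability at most $Ck^{-4}$. The total number $X$ of unsound rounds therefore satisfies $\mathbb EX<\infty$ and $\mathbb P(X>n)=O(n^{-3})$.

In a sound round, $\hat\pi=\star$. Observed edges are true edges, so $Z$ is closed under $\star$ in the empirical model. Hence $\hat Z\subseteq Z$, and step 3 starts at level $0$. This has two consequences for a sound round $k$.

- **(a)** Outside sweeps, sub-optimal actions are played only at levels below $J_k$, because each is preceded by at most $J_k-1$ deviations in step 3.
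- **(b)** Given the history up to the end of step 1, any fixed state of level at most $J_k$ is visited with probability at least $q=(p_{\min}^2/(2A))^S$.

For (b), step 2 reaches $\hat Z$ with probability at least $p_{\min}^S$. Step 3 then follows a prescribed cheapest path with probability at least $2^{-S}A^{-S}p_{\min}^S$.

**Regret.** Fix a state $s$ of level $j$. By (a), the expected number of sub-optimal plays at $s$ in the first $k$ rounds is at most
$$O(\log k)+2S\,\mathbb EX+S\,Y_{j+1}(k)=O(F_j(k)).\tag{6}$$
The first $T$ steps lie within the first $T$ rounds. Summing (6) over states gives $\mathcal R(\mathbf M,T)=O(f_0(T))$.

**Local regret.** Given $n$, let $k$ be the first integer with $Y_j(k)=\lceil4n/q\rceil$. Then $F_{j-1}(k)=O(n)$, so (6) is $O(f_j(n))$.

Among the rounds counted by $Y_j(k)$, consider those that are unsound or visit $s$. By (b), their number stochastically dominates a binomial variable with mean at least $4n$. So the probability that $s$ has fewer than $n$ visits in the first $k$ rounds is at most
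$$e^{-n/2}+\mathbb P(X>n)=O(n^{-3}).$$
On this event, there are at most $n$ mistakes in the first $n$ visits. Outside it, these mistakes are counted in (6). Hence $\mathcal L_s(n)=O(f_j(n))$. ∎

## Appendix D. Proof of Theorem 8

Fix $\varepsilon>0$, and take $\delta\le p_{\min}/2$ as in Lemma 12(3). Let $G$ be the maximum of $G_\delta$ and a sufficiently large constant.

**Two counting inequalities.** There is a constant $c_0\in(0,1]$ such that, at every time,
$$f(N_s)\ge G\ \Longrightarrow\ N_{s,a}\ge c_0f(N_s)\quad\text{for all }a,\tag{7}$$
$$N_{s,a}\ge G\ \Longrightarrow\ N_{s'}\ge c_0N_{s,a}\quad\text{for every edge }(s,a,s').\tag{8}$$

For (7), let $n\ge N_s/A$ be the count of a most played action at $s$. It is large by the choice of $G$. At the last play of this action, its index was minimal and at least $f(n-1)$. So every action $a$ had already been played, and
$$f(n-1)\le\kappa N_{s,a}+f(N_{s,a})\le CN_{s,a}.$$
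Since $f$ is a rate, $f(n-1)\ge cf(N_s)$.

For (8), Lemma 11 gives $N_{s'}\ge N_{(s,a),s'}-1\ge p_{\min}N_{s,a}/2-1$.

**Propagation.** Fix $t$. Let $z$ be a most visited state, and let $\pi$ select a most played action in each state. Any state $s$ ends a path $z=z_0,\dots,z_k=s$ with $k<S$ and at most $d$ deviations from $\pi$. Define $u_0=t/S$ and
$$u_{i+1}=\begin{cases}c_0u_i/A&\text{if the path follows }\pi\text{ at }z_i,\\ c_0^2f(u_i)&\text{otherwise.}\end{cases}$$

As a function of $t$, each $u_i$ is $\Theta(f^{\circ j}(t))$, where $j\le d$ is the number of deviations so far. Only finitely many such functions occur. There are therefore deterministic $c_1,t_1$ such that, for $t\ge t_1$ and all $i$,
$$\min\{u_i/A,\ c_0f(u_i)\}\ge c_1f^{\circ(d+1)}(t).$$
Since $f/\log^2\to\infty$, we can also require $c_0f(y)\ge\log^2y$ for all $y\ge u_i$.

Let $\tau$ be the first $t\ge t_1$ with $c_1f^{\circ(d+1)}(t)\ge G$. For $t\ge\tau$, we prove $N_{z_i}\ge u_i$ by induction. It holds for $i=0$. If it holds for $i$, then (7) gives every action at $z_i$ at least $c_0f(u_i)\ge G$ plays. The action $\pi(z_i)$ has at least $u_i/A$ plays. Then (8) gives $N_{z_{i+1}}\ge u_{i+1}$.

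Consequently, for $t\ge\tau$, every pair has at least $G$ samples and belongs to the skeleton. By Lemma 11 and the assumption $f^{\circ(d+1)}/\log\to\infty$,
$$\mathbb E\tau\le t_1+\sum_{t\ge t_1}C\exp\big(-cf^{\circ(d+1)}(t)\big)<\infty .$$

**Sub-optimal plays.** Suppose a sub-optimal pair $x=(s,a)$ is played at time $t\ge\tau$. Its index is at most that of a leader, which is at most $f(N_s(t))$. By Lemma 12(3),
$$N_x(t)\min\{\underline K_x,\kappa\}\le(1+\varepsilon)f(N_s(t)).$$
Therefore
$$N_x[n]\le\tau+1+\frac{(1+\varepsilon)f(n)}{\min\{\underline K_x,\kappa\}}.$$
Take expectations, divide by $f(n)$, and let first $n\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix E. Proof of Theorem 9

We first study the algorithm on $\mathbf W_0$. The statements in the first three steps hold almost surely. Normalize $\hat b_t(0)=0$, and let $\pi_t$ be greedy for $\hat b_t$ within the skeleton.

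**The empirical bias is bounded.** For $s\ge1$, both actions have positive probability of moving to $s-1$. The smoothed estimates of these probabilities are positive and converge along the sample sequences. They are thus bounded below by a random $q>0$.

In the empirical MDP, every policy then reaches state $0$ in expected time at most $dq^{-d}$. Summing the Poisson equation of $\pi_t$ up to this time gives $\|\hat b_t\|_\infty\le dq^{-d}$.

**Every pair is played infinitely often.** Let $s$ be visited infinitely often. Some action at $s$ is played infinitely often. Along its plays, the minimal index at $s$ tends to infinity, so the counts of the leaders do too. Their empirical mean rewards are then eventually at most $(1+\rho)/2$.

By Lemma 12(2), all $K_{s,a}(t)$ are eventually bounded along these times. An action played finitely often would have an index bounded above, which is a contradiction. So all actions at $s$ are played infinitely often. Since $\mathbf W_0$ is communicating, the claim follows, and all estimates converge.

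**Counts.** For a policy $\pi$, let $b_\pi$ be its bias in $\mathbf W_0$, normalized by $b_\pi(0)=0$. If $\pi(0)=\mathsf R$, then $b_\pi=0$. If $\pi(0)=\mathsf L$, then $b_\pi=-\rho h_\pi$, where $h_\pi$ is the expected hitting time of $0$. It satisfies $h_\pi(s)\ge h_\pi(s-1)+1$.

The Poisson equation of each policy has a unique normalized solution, and $\hat b_t$ is bounded. Hence $\hat b_t-b_{\pi_t}\to0$.

Since $b_\pi\le0$ for all $\pi$, we get $Q_{0,\mathsf L}(t)-Q_{0,\mathsf R}(t)\ge\rho-o(1)$. By Lemma 12(1), $K_{0,\mathsf R}(t)$ eventually exceeds a deterministic positive constant. Comparing with the index of the leader at each play of $\mathsf R$ gives, for $s=0$ and all large $t$,
$$N_{s,\mathsf R}(t)\le Cf(N_s(t)),\tag{9}$$
with a deterministic $C$.

So $\mathsf L$ eventually belongs to the skeleton at $0$, and $\pi_t(0)=\mathsf L$. For $s\ge1$, this implies
$$Q_{s,\mathsf L}(t)-Q_{s,\mathsf R}(t)\ge\rho\,\mathbf p(s|s,\mathsf R)-o(1).$$
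The same comparison gives (9) for every $s$.

In particular, eventually $N_s(t)\le2N_{s,\mathsf L}(t)$. For $s\ge1$, any two plays of $(s,\mathsf L)$ are separated by a play of $(s-1,\mathsf R)$. Thus $N_s(t)\le2N_{s-1,\mathsf R}(t)+2$. Induction with (9) yields
$$N_{s,\mathsf R}(t)\le C_1f^{\circ(s+1)}(t)$$
for all $s$ and all large $t$, with a deterministic $C_1$. It also follows that $N_{0,\mathsf L}(t)/t\to1$.

**Change of measure.** Put $n=\lfloor C_1f^{\circ(d+1)}(T)\rfloor$ and
$$E_T=\{N_{d,\mathsf R}(T)\le n,\ N_{0,\mathsf L}(T)\ge T/2\}.$$
Under $\mathbf W_0$, this event has probability at least $1/2$ for large $T$. It depends on the rewards of $(d,\mathsf R)$ only through the first $n$.

Under $\mathbf W_\theta$, these $n$ rewards are all $0$ with probability $(1-\theta)^n$. Conditionally on this, $E_T$ has the same probability as under $\mathbf W_0$. By (2),
$$\mathcal R(\mathbf W_\theta,T)\ge\frac{\theta\mu(d)-\rho}{4}\,T\,(1-\theta)^{C_1f^{\circ(d+1)}(T)}-O(1).\qquad∎$$
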